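# The narrowest simultaneous confidence band for the mean function of dense functional data

Claude

*Autonomous unpublished manuscript*

The usual confidence band for a functional mean has half-width proportional to the pointwise standard deviation. We determine the band of least area. Every nonzero Gaussian process with Hölder covariance has a unique narrowest band, whose boundary is continuous. If the variance is positive and no two points are perfectly correlated, this band is characterised by the uniform location of its near misses. For noisy dense data with positive variance, minimising the area over all shapes under a bootstrap law yields an asymptotically exact band with this area. For Gaussian curves, under a smoothness condition on the reproducing kernel space, no procedure that is valid uniformly in the mean can guarantee a smaller area, even given the complete curves and their covariance. The usual band can be wider by an arbitrarily large factor. In the same Gaussian setting, with known covariance, we also determine how far a valid band can shrink at one prescribed mean, up to a factor depending only on the level. This rests on a converse to the second moment method for Gaussian testing.

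**Keywords:** *B*-spline; confidence band; efficiency bound; functional data; Gaussian Minkowski problem; second moment method

*AMS Subject Classifications*: Primary: 62G15; Secondary: 62R10, 60G15

## 1. Introduction

A sample of functional data arises from iid random curves $\eta_1,\dots,\eta_n$ on $[0,1]$, with mean function $m$ and covariance function $G$. Under a dense design one observes

$$Y_{ij}=\eta_i(j/N)+\sigma(j/N)\varepsilon_{ij},\qquad 1\le i\le n,\quad 1\le j\le N. \tag{1}$$

Write $s(x)=G(x,x)^{1/2}$, and let $Z$ be a centred Gaussian process with covariance $G$. Cao, Yang, and Todem (2012) showed that a spline estimator $\hat m$ is uniformly within $o_P(n^{-1/2})$ of the average of the complete curves. They deduced the studentised band

$$\hat m(x)\pm n^{-1/2}Q_{1-\alpha}\,s(x), \tag{2}$$

where $Q_{1-\alpha}$ is the $1-\alpha$ quantile of $\max|Z|/s$. This band is oracle efficient: the same formula would do no better with complete curves. That leaves open whether the formula itself is efficient. Cao *et al.* compared its average width by simulation with the bands of Bunea, Ivanescu, and Wegkamp (2011). We make the comparison with all possible bands.

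Related work on functional means concerns mainly validity and rates. Bands are available under many sampling schemes (Degras 2011; Cai and Hu 2024; Bastian and Kutta 2026), and optimal uniform rates are known (Berger, Hermann, and Holzmann 2023). For dense data the rate is $n^{-1/2}$, so efficiency is a matter of the constant and the shape. Liebl and Reimherr (2023) choose the shape so as to distribute the error probability fairly over the domain.

Optimal shapes have been studied mostly for models with finitely many parameters. Naiman (1984) proved average width optimality of Scheffé-type bounds for suitable weights. Freyberger and Rai (2018) characterised taut bands and computed approximately optimal ones. Montiel Olea and Plagborg-Møller (2019) proved a minimax regret property of the studentised band when the loss is unspecified. For Brownian motion, Kendall, Marin, and Robert (2007) posed the minimum area problem and solved an approximation to it. Minimum area envelopes of finitely many curves were proposed by Korpela, Puolamäki, and Gionis (2014) and Schüssler and Trede (2016). We know of no earlier exact efficiency bound over all procedures for a general infinite-dimensional covariance, nor of a band that attains one with unknown covariance.

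This paper supplies both. The optimal half-width solves an infinite-dimensional Minkowski problem, which asks for a band whose Gaussian surface measure is uniform in $x$. The variational approach to such problems is classical; see Livshyts (2019) and Huang, Xi, and Zhao (2021) for weighted and Gaussian versions in finite dimensions. Here continuity of the solution needs a separate proof, and one must show that optimising over all shapes does not overfit an estimated covariance.

A bound that holds uniformly in $m$ may be beaten at a particular mean, as happens for confidence balls (Li 1989). We also determine the extent of this effect. Low (1997) obtained lower bounds for widths by reduction to testing, where the standard tool is the second moment of a mixture likelihood ratio (Ingster and Suslina 2003). We prove that this tool is sharp up to a constant factor in signal strength, for every set of alternatives in a Gaussian shift model.

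Section 2 contains the main results, and Section 3 the propositions on which they rest. Section 4 describes the computation of the band. Section 5 compares it with (2). The remaining proofs are in the appendix.

## 2. Main results

Fix $\alpha\in(0,1/2]$. Write $\|\cdot\|_\infty$ for the norm of $C[0,1]$ and $|E|$ for Lebesgue measure. Let $\gamma$ be the law of $Z$, and let $H$ be the reproducing kernel Hilbert space of $G$. The functions $\phi_k$ in the Mercer expansion $G(x,y)=\sum_k\phi_k(x)\phi_k(y)$ form an orthonormal basis of $H$. Put $d(x,y)=[E\{Z(x)-Z(y)\}^2]^{1/2}$.

Let $\hat\eta_i$ be the least-squares fit to the $i$th curve by splines of order $p\ge2$ with equally spaced knots at distance $h_m$. Then $\hat m=n^{-1}\sum_i\hat\eta_i$ is the estimator in (2). We use the following assumptions.

(A1) The mean belongs to a ball $\mathcal M$, of positive radius, in the space $C^{p-1,1}[0,1]$ of functions with Lipschitz $(p-1)$th derivative. The laws of $\eta_i-m$ and of the errors do not depend on $m$ or $n$.

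(A2) The function $\sigma$ is bounded. The errors are independent, independent of the curves, and centred, with uniformly bounded fourth moments.

(A3) $n^{1/2}h_m^p\to0$, $Nh_m/\log n\to\infty$ and $h_m\ge n^{-1/2}$.

(A4) The process $\eta_1-m$ satisfies the central limit theorem in $C[0,1]$, $s$ is positive, and for some $L>0$ and $\mu\in(0,1]$,

$$d(x,y)\le L|x-y|^\mu. \tag{3}$$

(A5) The curves are Gaussian, and $H\cap C^{p-1,1}[0,1]$ is dense in $H$.

Knots satisfying (A3) exist when $N/(n^{1/(2p)}\log n)\to\infty$. Assumption (A4) holds if $s>0$, $\sum_k\|\phi_k\|_\infty<\infty$, and the $\mu$-Hölder constants of the $\phi_k$ are square summable. Assumption (A5) is used only for lower bounds. Its second part holds if each $\phi_k$ belongs to $C^{p-1,1}[0,1]$, which allows rough paths.

For an integrable function $w$, define

$$K(w)=\{z\in C[0,1]:|z|\le w\text{ a.e.}\},\qquad \Gamma(w)=\gamma\{K(w)\}.$$

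The best coverage at average half-width $a$, and the least average half-width at level $1-\alpha$, are

$$\Psi(a)=\sup\Big\{\Gamma(w):\int_0^1w\le a\Big\},\qquad A_\alpha=\inf\Big\{\int_0^1w:\Gamma(w)\ge1-\alpha\Big\}. \tag{4}$$

For continuous $w$, let $M_w=\max(|Z|-w)$ and let $\tau_w$ be the leftmost maximiser. Finally, put $\bar s=\|s\|_\infty$, $B(x,\epsilon)=\{y:d(x,y)\le\epsilon\}$ and

$$J(G)=\int_0^1\!\int_0^{2\bar s}\Big\{\log\frac1{|B(x,\epsilon)|}\Big\}^{1/2}\mathrm d\epsilon\,\mathrm dx .$$

**Theorem 2.1** *Suppose that $G$ is not identically zero and satisfies* (3).

(i) *The infimum in* (4) *is attained by a function $w_\alpha$, unique up to null sets, and $\Gamma(w_\alpha)=1-\alpha$. It has a continuous version, which satisfies, with $C=C(G,\alpha)$,*

$$|w_\alpha(x)-w_\alpha(y)|\le C|x-y|^\mu\{\log(e/|x-y|)\}^{1/2}.$$

(ii) *Suppose also that $s>0$ and $|G(x,y)|<s(x)s(y)$ for $x\ne y$. Let $w$ be positive and continuous, with $\Gamma(w)=1-\alpha$. The conditional law of $\tau_w$ given $0<M_w\le t$ converges weakly as $t\downarrow0$. The limit is uniform on $[0,1]$ if and only if $w=w_\alpha$.*

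(iii) *For a universal constant $C$,*

$$C^{-1}J(G)-\bar s\le A_\alpha\le C\big[J(G)+\bar s\{\log(1/\alpha)\}^{1/2}\big].$$

We estimate $w_\alpha$ by solving (4) under a bootstrap law. With independent standard normal multipliers $g_i$, put

$$\hat Z=n^{-1/2}\sum_{i=1}^ng_i(\hat\eta_i-\hat m). \tag{5}$$

Let $\hat\gamma$ be either the conditional law of $\hat Z$ given the data, or the empirical law of $b_n\to\infty$ conditionally independent copies of $\hat Z$.

Let $\mathcal W_n$ be sets of non-negative continuous functions that contain the positive constants. We require that every positive continuous function be the uniform limit of some sequence $w_n\in\mathcal W_n$. Taking all non-negative continuous functions is allowed. Let $\hat w$, chosen as a function of $\hat\gamma$, solve to within $1/n$ the problem

$$\text{minimise }\int_0^1w\quad\text{over }w\in\mathcal W_n\text{ with }\hat\gamma\{K(w)\}\ge1-\alpha. \tag{6}$$

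**Theorem 2.2** *Under Assumptions* (A1)–(A4), $\int_0^1|\hat w-w_\alpha|\to0$ *in probability, and*

$$\sup_{m\in\mathcal M}\Big|P_m\big\{|\hat m-m|\le n^{-1/2}\hat w\text{ on }[0,1]\big\}-(1-\alpha)\Big|\to0 .$$

Now let $\mathcal B_n=[L_n,U_n]$ be any sequence of bands. They may be asymmetric or randomised, and may use $G$ and the complete curves. Put

$$W_n=\frac{n^{1/2}}2\int_0^1(U_n-L_n).$$

The sequence is *honest* if $\liminf_n\inf_{m\in\mathcal M}P_m(m\in\mathcal B_n)\ge1-\alpha$.

**Theorem 2.3** *Under Assumptions* (A1), (A2), (A4) *and* (A5), *every sequence of bands satisfies, for all $a>0$,*

$$\limsup_{n\to\infty}\inf_{m\in\mathcal M}P_m(m\in\mathcal B_n,\ W_n\le a)\le\Psi(a). \tag{7}$$

*In particular, for an honest sequence and $0<a<A_\alpha$,*

$$\liminf_{n\to\infty}\sup_{m\in\mathcal M}P_m(W_n>a)\ge1-\alpha-\Psi(a)>0 .$$

*There is also $\alpha_0(G)>0$ such that, for $\alpha\le\alpha_0(G)$, every honest sequence has $\liminf_n\sup_{m\in\mathcal M}E_mW_n\ge A_\alpha$.*

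*Remark 2.4* Under (A1)–(A5), the least area that an honest band can guarantee is therefore $\{2A_\alpha+o(1)\}n^{-1/2}$. Discretisation, measurement error and ignorance of $G$ leave this constant unchanged.

The conclusions carry over to two independent samples with sizes $n_1,n_2$ and covariances $G_1,G_2$.

**Corollary 2.5** *Let $n_1/n_2\to r\in(0,\infty)$. If each sample satisfies the assumptions of Theorem* 2.2 *or* 2.3, *then that theorem holds for $m_1-m_2$, with $n=n_1$, $G=G_1+rG_2$ and $\hat Z=\hat Z_1-(n_1/n_2)^{1/2}\hat Z_2$.*

One may want a band that is honest throughout $\mathcal M$ and especially narrow at a hypothesised mean $m_0$. For positive continuous $w$, put $\|f\|_w=\|f/w\|_\infty$. Let $R(w)$ be the supremum of those $\varrho\ge0$ for which some finitely supported probability $\pi$ on $\{f\in H:\|f\|_w\ge\varrho\}$ satisfies

$$\iint\cosh\langle f,f'\rangle_H\,\pi(\mathrm df)\,\pi(\mathrm df')\le2. \tag{8}$$

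Write $\mathcal T_n(t)$ for the tube $m_0\pm n^{-1/2}tw$.

**Theorem 2.6** *Assume* (A1)–(A5). *Let $m_0$ be an interior point of $\mathcal M$, and let $w$ be positive and continuous. Then $0<R(w)<\infty$, and the following hold.*

(i) *For $0<t<R(w)$, every honest sequence satisfies*

$$\limsup_{n\to\infty}P_{m_0}\{\mathcal B_n\subset\mathcal T_n(t)\}\le\alpha+\frac{t^2}{2R(w)^2}.$$

(ii) *There is a universal $C$ such that, for $t\ge C\{\log(1/\alpha)\}^{1/2}R(w)$, some honest sequence, computed from the data* (1) *and from $G$, satisfies*

$$\liminf_{n\to\infty}P_{m_0}\{\mathcal B_n\subset\mathcal T_n(t)\}\ge1-\alpha .$$

Unlike Theorem 2.2, part (ii) uses a known covariance, and we do not determine its best constant.

## 3. Variational structure of the bands

The first proposition bounds the rate at which area can be exchanged for coverage.

**Proposition 3.1** *If $G\not\equiv0$ satisfies* (3), *then $\Psi$ is an increasing bijection from $(0,\infty)$ to $(0,1)$, and $\Psi(A_\alpha)=1-\alpha$. There is $\lambda>0$ such that, for every integrable $w$,*

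$$\Gamma(w)\le(1-\alpha)\exp\Big\{\lambda\Big(\int_0^1w-A_\alpha\Big)\Big\}. \tag{9}$$

By (9), lowering $w_\alpha$ slightly on a set $E$ loses probability at least proportional to $|E|$. Covered paths must therefore come close to every part of the boundary. This forces the boundary to share their regularity.

The second proposition rules out overfitting. The approximating laws need not be Gaussian.

**Proposition 3.2** *Let $G\not\equiv0$ satisfy* (3), *and let probability measures $\gamma_n$ converge weakly to $\gamma$ in $C[0,1]$. If $w_n$ are continuous, $\gamma_n\{K(w_n)\}\ge1-\alpha$ and $\limsup\int w_n\le A_\alpha$, then*

$$\|(w_\alpha-w_n)_+\|_\infty\to0,\qquad\int_0^1|w_n-w_\alpha|\to0 .$$

The sampling model enters the upper bounds only through the next statement. Its first part is a version of Theorem 2.1 of Cao *et al.* (2012).

**Proposition 3.3** *Under Assumptions* (A1)–(A4), *along any sequence of means in $\mathcal M$, $n^{1/2}(\hat m-m)$ converges in law to $Z$ in $C[0,1]$, and $\hat\gamma$ converges weakly to $\gamma$ in probability.*

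The last proposition is the converse to the second moment method. Write $P_f=N(f,I_k)$ for $f\in\mathbb R^k$.

**Proposition 3.4** *There is a universal $C$ such that, for every $k$, every non-empty $S\subset\mathbb R^k$ and every $\epsilon\in(0,1/2]$, at least one of the following holds.*

(a) *Some Borel set $\mathcal A$ has $P_0(\mathcal A)\ge1-\epsilon$ and $P_f(\mathcal A)\le\epsilon$ for all $f\in S$.*

(b) *Some finitely supported probability $\pi$ on $S$ has*

$$\iint\cosh\Big\{\frac{\langle f,f'\rangle}{C\log(1/\epsilon)}\Big\}\pi(\mathrm df)\,\pi(\mathrm df')\le2 .$$

## 4. Implementation

One first fits the splines $\hat\eta_i$ and forms (5). No truncation of the estimated eigenfunction expansion is needed. There are then two ways to compute $\hat w$.

The first takes $\hat\gamma$ to be the conditional Gaussian law, and $\mathcal W_n$ to be the non-negative piecewise linear functions on a grid whose mesh tends to zero. Since $\log\hat\gamma\{K(w)\}$ is concave in $w$, (6) is a finite-dimensional convex programme. Theorem 2.2 puts no restriction on the rate at which the mesh decreases.

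The second simulates $b_n$ copies of $\hat Z$ and retains $\lceil(1-\alpha)b_n\rceil$ of them. They are chosen to minimise the integral of the pointwise maximum of their absolute values, and this maximum is $\hat w$. This is a symmetric version of the combinatorial problem of Korpela *et al.* (2014) and Schüssler and Trede (2016). Theorem 2.2 applies for any $b_n\to\infty$.

In either case one reports $\hat m\pm n^{-1/2}\hat w$. Our guarantees are asymptotic, and we do not study finite-sample accuracy.

## 5. Comparison with the studentised band

Let $\chi_{\kappa,1-\alpha}$ be the square root of the $1-\alpha$ quantile of the chi-square law with $\kappa$ degrees of freedom. Let $z_{1-\alpha/2}$ be the standard normal quantile.

**Proposition 5.1** *Assume* (3) *and $s>0$.*

(i) *Suppose that $Z/s$ has continuously differentiable paths, its derivative at zero has positive variance, and $|G(0,x)|<s(0)s(x)$ for $x>0$. Then $Q_{1-\alpha}\int s>A_\alpha$.*

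(ii) *Over smooth covariances of rank at most $\kappa$, the supremum of $Q_{1-\alpha}\int s/A_\alpha$ is $\chi_{\kappa,1-\alpha}/z_{1-\alpha/2}$.*

At level 95%, the supremum is about 1.70 for five components and 2.18 for ten. It grows as $\kappa^{1/2}$. These are worst cases, and the gain for a given covariance may be small.

*Example 5.2* In the simulation model of Cao *et al.* (2012), $\phi_1=-2\cos\vartheta$ and $\phi_2=\sin\vartheta$, with $\vartheta=\pi(x-1/2)$. Write $Z=\xi_1\phi_1+\xi_2\phi_2$. The event $Z\in K(Qs)$ is a disc of radius $Q=Q_{1-\alpha}$ in the plane of $(\xi_1,\xi_2)$.

The half-width $w_t=Q(e^{2t}\phi_1^2+e^{-2t}\phi_2^2)^{1/2}$ corresponds to an ellipse. Its probability is smooth and even in $t$, and so equals $1-\alpha+O(t^2)$. On the other hand,

$$\frac{\mathrm d}{\mathrm dt}\int_0^1w_t\,\Big|_{t=0}=Q\int_0^1\frac{\phi_1^2-\phi_2^2}{s}>0 .$$

To see the sign, pair $\vartheta\in[0,\pi/4]$ with $\pi/2-\vartheta$. The two integrands sum to at least $(3/\sqrt5-1)\cos\vartheta$. If $w_0$ were optimal, small negative $t$ would violate (9). Hence (2) is not optimal in this model.

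*Example 5.3* For large $\kappa$, choose $M\ge e^{c\kappa}$ unit vectors in $\mathbb R^\kappa$ at mutual distances at least one, where $c>0$ is universal. Let $u(x)$ be a smooth path on the sphere that rests for equal times at these vectors and spends total time $1/M$ in transit. Put $G(x,y)=\langle u(x),u(y)\rangle$.

At a resting point, $|B(x,\epsilon)|\le2/M$ for $\epsilon<1$. Theorem 2.1(iii) gives $A_\alpha\ge c'\kappa^{1/2}$.

Here $\|f\|_\infty\le\|f\|_H$ and $\dim H\le\kappa$. Any $\pi$ on $\{\|f\|_\infty\ge\varrho\}$ therefore has $\iint\langle f,f'\rangle_H^2\,\mathrm d\pi\,\mathrm d\pi\ge\varrho^4/\kappa$, so $R(1)\le(2\kappa)^{1/4}$. An honest band can thus have half-width of order $\kappa^{1/4}n^{-1/2}$ at $m_0$, although the guaranteed average half-width is at least of order $\kappa^{1/2}n^{-1/2}$.

## Appendix

The positive constants $c$ and $C$ may change from line to line. The standard normal density and distribution function are $\varphi$ and $\Phi$.

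### A.1. Preliminaries

We use six known facts. For the first three, see Bogachev (1998).

(F1) Let $K_0,K_1,K$ be closed convex sets with $K\supset(1-t)K_0+tK_1$, where $0<t<1$. Every Gaussian measure $\nu$ satisfies $\log\nu(K)\ge(1-t)\log\nu(K_0)+t\log\nu(K_1)$. The same holds with $\Phi^{-1}$ in place of $\log$ (Ehrhard's inequality).

(F2) The support of a centred Gaussian measure on a separable Banach space is a linear subspace. If $(e_k)$ is an orthonormal basis of $H$ and the $\xi_k$ are iid $N(0,1)$, then $\sum\xi_ke_k$ converges uniformly almost surely and has law $\gamma$. For $f\in H$, the law of $Z+f$ has the Cameron–Martin density $\ell_f$ with respect to $\gamma$, and $\int\ell_f\ell_{f'}\,\mathrm d\gamma=\exp\langle f,f'\rangle_H$.

(F3) For $T\subset[0,1]$, the mean of $\sup_T|Z|$ is at most a universal multiple of its median. Under (3), Dudley's bound and Gaussian concentration give a constant $C_1$ such that, for every interval $I$ of length $\delta$,

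$$P\{\operatorname{osc}_IZ>C_1\delta^\mu(1+u)\}\le e^{-u^2},\qquad u\ge0. \tag{A.1}$$

(F4) Every non-empty compact $T\subset[0,1]$ carries a probability $\nu$ with $\sup_{x\in T}\int_0^\infty[-\log\nu\{B(x,\epsilon)\}]^{1/2}\mathrm d\epsilon\le CE\sup_TZ$, where $C$ is universal (Talagrand 1987).

(F5) The quadratic Wasserstein distance and the Kullback–Leibler divergence satisfy $\mathsf W_2^2(Q,P_f)\le2\,\mathrm{KL}(Q\|P_f)$ for every probability $Q$ on $\mathbb R^k$ (Talagrand 1996).

(F6) For randomised tests of $P_0$ against $\{P_f:f\in S\}$, the minimax sum of error probabilities is $\sup_\pi\int\min(\mathrm dP_0,\mathrm dP_\pi)$. Here $\pi$ is a finitely supported probability on $S$ and $P_\pi=\int P_f\,\pi(\mathrm df)$ (Le Cam 1986, Chapter 16).

For non-empty $F\subset C[0,1]$, put $e_F(x)=\sup_{z\in F}|z(x)|$. A countable dense subset of $F$ gives the same supremum. Hence $e_{K(w)}\le w$ a.e. when $K(w)$ is non-empty.

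**Lemma A.1** *Suppose $\gamma_n\to\gamma$ weakly, $\gamma_n\{K(w_n)\}\ge1-\alpha$ and $\limsup\int w_n\le a$. Then there are a subsequence and a closed set $F$, with $\gamma(F)\ge1-\alpha$ and $\int e_F\le a$, such that each $z\in F$ is a uniform limit of functions $z_n\in K(w_n)$ along the subsequence.*

*Proof* The conditional laws $\nu_n=\gamma_n\{\cdot\mid K(w_n)\}$ are bounded by $\gamma_n/(1-\alpha)$, and so are tight. A subsequential limit $\nu$ satisfies $\nu\le\gamma/(1-\alpha)$. Its support $F$ therefore has $\gamma(F)\ge1-\alpha$.

Every open ball centred in $F$ eventually has positive $\nu_n$-mass, which gives the approximating sequences. For $z^1,\dots,z^k\in F$, it follows that

$$\int\max_l|z^l|=\lim_n\int\max_l|z_n^l|\le a .$$

Monotone convergence along a dense sequence in $F$ completes the proof. ∎

### A.2. The narrowest Gaussian band

*Proof of Proposition 3.1* By (F1), $\log\Gamma$ is concave, and hence so is $\log\Psi$. By (F2), $\Psi(a)\ge P(\|Z\|_\infty\le a)>0$, and this bound tends to one as $a\to\infty$.

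If $\Gamma(w)\ge\beta\in(0,1)$, then $P\{|Z(x)|\le e_{K(w)}(x)\}\ge\beta$ for every $x$. Thus

$$w\ge\Phi^{-1}\{(1+\beta)/2\}\,s\quad\text{a.e.} \tag{A.2}$$

Since $\int s>0$, we obtain $\Psi<1$ and $\Psi(0+)=0$. So $\log\Psi$ is concave, non-decreasing and negative, with limit zero. It is therefore continuous and strictly increasing, and $\Psi(A_\alpha)=1-\alpha$. A supporting line at $A_\alpha$ has positive slope and gives (9). If $\int w\le0$, then $\Gamma(w)=0$ and (9) is trivial. ∎

*Proof of Theorem 2.1(i)* **Existence.** Apply Lemma A.1 to a minimising sequence, with $\gamma_n=\gamma$. Then $e_F$ is a minimiser. By (9), every minimiser has coverage exactly $1-\alpha$.

**Uniqueness.** We use the transport proof of the Prékopa–Leindler inequality. Let $v_0,v_1$ be minimisers and $v_{1/2}$ their average. Take a continuous linear functional $\ell$ such that $\xi=\ell(Z)$ has variance one. Write $Z=\xi f+Z'$, with $Z'$ independent of $\xi$, and set

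$$F_j(u)=\varphi(u)\,P\{uf+Z'\in K(v_j)\}.$$

By (F1), each $F_j$ is log-concave, and

$$F_{1/2}\Big(\frac{u_0+u_1}2\Big)\ge\{F_0(u_0)F_1(u_1)\}^{1/2}e^{(u_0-u_1)^2/8}.$$

For $j=0,1$, let $u_j(t)$ be the quantile function of the density $F_j/(1-\alpha)$. It is continuously differentiable on $(0,1)$, with $F_j(u_j)u_j'=1-\alpha$. Substitute $u=(u_0+u_1)/2$ and use $(u_0'+u_1')/2\ge(u_0'u_1')^{1/2}$ to get

$$\Gamma(v_{1/2})=\int F_{1/2}\ge(1-\alpha)\int_0^1e^{(u_0-u_1)^2/8}\,\mathrm dt .$$

The left side is at most $1-\alpha$ by (9), so $u_0=u_1$.

Thus every continuous linear functional has the same law under $\gamma\{\cdot\mid K(v_0)\}$ and $\gamma\{\cdot\mid K(v_1)\}$. These measures are then equal, so the two sets differ by a $\gamma$-null set. It follows that $\min(v_0,v_1)$ has coverage $1-\alpha$. Minimality forces $v_0=v_1$ a.e.

**Continuity.** For a Borel set $E$ and $0<t\le1$, let $\Omega(E,t)=K(w_\alpha)\setminus K(w_\alpha-t1_E)$. By (9),

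$$\gamma\{\Omega(E,t)\}\ge(1-\alpha)(1-e^{-\lambda t|E|})\ge ct|E|. \tag{A.3}$$

Let $I$ be a closed interval of length $\delta$, and let $w_I$ be the essential infimum of $w_\alpha$ on $I$. Put

$$E_u=\{x\in I:w_\alpha(x)>w_I+\delta^\mu+C_1\delta^\mu(1+u)\}.$$

If $z\in\Omega(E_u,\delta^\mu)$, then $\min_I|z|\le w_I$ and $\max_I|z|>w_I+C_1\delta^\mu(1+u)$. Comparing (A.1) with (A.3) gives $|E_u|\le C\delta^{-\mu}e^{-u^2}$. Therefore

$$\frac1\delta\int_I(w_\alpha-w_I)\le C\delta^\mu\Big\{1+\int_0^\infty\min(1,C\delta^{-1-\mu}e^{-u^2})\,\mathrm du\Big\}\le C\omega(\delta),$$

where $\omega(\delta)=\delta^\mu\{\log(e/\delta)\}^{1/2}$.

The averages of $w_\alpha$ over $I$ and over either half of $I$ thus differ by at most $C\omega(\delta)$. Also $\sum_{k\ge0}\omega(2^{-k}\delta)\le C\omega(\delta)$. By repeated halving, the value at each Lebesgue point in $I$ is within $C\omega(\delta)$ of the average over $I$. This gives the stated modulus on the Lebesgue points, and hence the continuous version. ∎

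*Proof of Proposition 3.2* We first show that, for every $x$ and $\epsilon>0$,

$$\gamma\{z\in K(w_\alpha):|z(x)|>w_\alpha(x)-\epsilon\}>0. \tag{A.4}$$

Take an interval $I\ni x$ of length $\delta$. By (A.3), $\gamma\{\Omega(I,\delta)\}\ge c\delta^2$. By (A.1), a subset of $\Omega(I,\delta)$ of positive measure has $\operatorname{osc}_Iz\le C\omega(\delta)$. On that subset, $|z(x)|\ge\min_Iw_\alpha-\delta-C\omega(\delta)$. Taking $\delta$ small proves (A.4).

Now apply Lemma A.1 to any subsequence, with $a=A_\alpha$. By uniqueness, $e_F=w_\alpha$ a.e. Hence $F\subset K(w_\alpha)$, and the two sets have equal measure. By (A.4) and compactness of $[0,1]$, there are $z^1,\dots,z^k\in F$ with $\max_l|z^l|>w_\alpha-\epsilon$ everywhere.

Their approximants in $K(w_n)$ show that eventually $w_n\ge w_\alpha-2\epsilon$ along the further subsequence. This proves the first assertion. The second follows from

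$$\int|w_n-w_\alpha|=\int w_n-A_\alpha+2\int(w_\alpha-w_n)_+ .\qquad∎$$

*Proof of Theorem 2.1(ii)* Call $x$ a *contact* of $z\in K(w)$ if $|z(x)|=w(x)$.

**Step 1: double contacts are negligible.** Fix $\delta>0$. Let $\mathcal E_t$ be the event that $M_w\le t$ and that $|Z|\ge w-t$ at two points at least $\delta$ apart. We claim that

$$P(\mathcal E_t)=O(t^2). \tag{A.5}$$

For $x_0\ne y_0$, the pair $(\xi_1,\xi_2)=\{Z(x_0),Z(y_0)\}$ has a bounded density. Write $Z=\xi_1f_1+\xi_2f_2+Z''$, with $Z''$ independent of the pair. Choose closed neighbourhoods $I_1$ of $x_0$ and $I_2$ of $y_0$ on which $(f_1,f_2)$ is coordinatewise within $1/4$ of $(1,0)$ and $(0,1)$, respectively.

Fix $Z''$ and two signs, and consider the map

$$(\xi_1,\xi_2)\mapsto\Big(\max_{I_1}(\pm Z-w),\ \max_{I_2}(\pm Z-w)\Big).$$

Suppose two arguments are at distance $\Delta$ in maximum norm, attained in coordinate $j$. The two paths then differ on $I_j$ by at least $\Delta/2$, with constant sign. So the images are at least $\Delta/2$ apart.

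The preimage of $[-t,t]^2$ consequently has diameter at most $4t$ and probability $O(t^2)$. Finitely many rectangles $I_1\times I_2$ cover $\{|x-y|\ge\delta\}$, which proves (A.5).

**Step 2: differentiability.** The function $\log\Gamma$ is concave and finite near $w$. Hence

$$D(g)=\lim_{t\downarrow0}t^{-1}\{\Gamma(w+tg)-\Gamma(w)\}$$

exists for $g\in C[0,1]$. It is monotone, positively homogeneous and superadditive. The functions with $D(g)+D(-g)=0$ therefore form a subspace on which $D$ is linear. We show that this subspace is all of $C[0,1]$.

Fix $x_0$ and write $Z=\xi f+Z'$, where $\xi=Z(x_0)/s(x_0)$ is independent of $Z'$. Let $I$ be a closed interval neighbourhood of $x_0$ on which $f>0$. By a partition of unity, it suffices to treat $g$ with compact support in the relative interior of $I$.

For almost every $Z'$, no point of the line $Z'+\mathbb Rf$ lies in $K(w)$ and has two contacts. Otherwise, with positive probability, there would be such a point with $\xi$ in a fixed bounded interval and contacts at least some fixed $\delta$ apart. Varying $\xi$ by at most $t/\|f\|_\infty$ would give $P(\mathcal E_t)\ge ct$, contrary to (A.5).

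Fix such a $Z'$, and let $I'$ be the closure of $[0,1]\setminus I$. The values of $\xi$ for which $Z\in K(w+tg)$ form the interval $[a_t,b_t]\cap V$, where

$$a_t=\max_I\frac{-w-tg-Z'}f,\qquad b_t=\min_I\frac{w+tg-Z'}f,\qquad V=\{\xi:|\xi f+Z'|\le w\text{ on }I'\}.$$

The normal probability of this interval is Lipschitz in $t$, uniformly in $Z'$. We check that it is differentiable at zero.

- If the interval is empty at $t=0$, it remains empty for small $t$.
- If it is a single point, the corresponding path has exactly one contact $x$. Moreover $f(x)=0$, since otherwise $\xi$ could move in one direction. Thus $x\notin I$, the constraints on $I$ are slack, and $V$ is a single point. The probability stays zero.
- If it has positive length, consider its upper end $\min(b_t,\sup V)$. When $b_0>\sup V$, this is locally constant. When $b_0<\sup V$, the minimiser defining $b_0$ is the unique contact of $b_0f+Z'$, so $b_t$ is differentiable at zero. When $b_0=\sup V$, the unique contact lies in $I\cap I'$, outside the support of $g$, so $b_t$ is locally constant. The lower end is treated in the same way.

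Dominated convergence gives $D(g)+D(-g)=0$. By the Riesz theorem, $D(g)=\int g\,\mathrm dS_w$ for a finite measure $S_w$. This measure is nonzero, because $\log\Gamma(w+t)$ is concave in $t$ and increases to zero.

**Step 3: near misses.** We have $t^{-1}P(0<M_w\le t)\to S_w[0,1]$. Let $E$ be closed, and let $g$ be continuous, with $0\le g\le1$ and $g=1$ on the $\delta$-neighbourhood of $E$. Outside $\mathcal E_t$, the event $\{0<M_w\le t,\ \tau_w\in E\}$ implies $Z\in K(w+tg)\setminus K(w)$.

Using (A.5) and then letting $g$ decrease to $1_E$, we get

$$\limsup_{t\downarrow0}t^{-1}P(0<M_w\le t,\ \tau_w\in E)\le S_w(E).$$

By the portmanteau theorem, the conditional laws converge to $S_w/S_w[0,1]$.

If $w=w_\alpha$, differentiating (9) in the directions $\pm g$ gives $S_w(\mathrm dx)=\lambda(1-\alpha)\,\mathrm dx$. Conversely, suppose $S_w(\mathrm dx)=c\,\mathrm dx$. Since $w_\alpha$ is continuous, concavity gives

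$$0=\log\Gamma(w_\alpha)-\log\Gamma(w)\le\frac c{1-\alpha}\Big(A_\alpha-\int w\Big).$$

Hence $w$ is a minimiser. ∎

*Proof of Theorem 2.1(iii)* All constants here are universal. Averaged integrals of the form $J(G)$ go back to Fernique; see Talagrand (2021, Chapter 3).

The upper bound follows the method of Garsia, Rodemich, and Rumsey (1970). With $0/0=0$, put

$$\Xi=\iint\exp\Big[\frac{\{Z(y)-Z(y')\}^2}{4d(y,y')^2}\Big]\mathrm dy\,\mathrm dy',$$

so that $\Xi\ge1$ and $E\Xi\le\sqrt2$. Let $\epsilon_k=2^{1-k}\bar s$, and let $Z_k(x)$ be the average of $Z$ over $B(x,\epsilon_k)$. Then $Z_0=\int Z$ and $E\{Z_k(x)-Z(x)\}^2\le\epsilon_k^2$. So, almost surely, $Z_k\to Z$ a.e.

Jensen's inequality gives

$$|Z_k(x)-Z_{k+1}(x)|\le4\epsilon_k\big[\log\{\Xi/|B(x,\epsilon_{k+1})|^2\}\big]^{1/2}.$$

With probability at least $1-\alpha$, both $\Xi\le3/\alpha$ and $|Z_0|\le\bar s\{2\log(4/\alpha)\}^{1/2}$. Summing over $k$ yields a feasible half-width, whose integral satisfies the upper bound.

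For the lower bound, let $T_k=\{w_\alpha\le2^k\bar s\}$ for $k\ge0$. If $T_k$ is non-empty, the median of $\sup_{T_k}|Z|$ is at most $2^k\bar s$. Take $\nu_k$ from (F4), and put $\nu=\sum2^{-k-1}\nu_k$, summing over the non-empty sets. Using (F3) and the least $k$ with $x\in T_k$, we obtain

$$\int_0^{2\bar s}[-\log\nu\{B(x,\epsilon)\}]^{1/2}\mathrm d\epsilon\le C\{w_\alpha(x)+\bar s\}.$$

Let $q(x,\epsilon)=\nu\{B(x,\epsilon)\}/|B(x,2\epsilon)|$. Since $y\in B(x,\epsilon)$ implies $B(y,\epsilon)\subset B(x,2\epsilon)$, Fubini's theorem gives $\int_0^1q(x,\epsilon)\,\mathrm dx\le1$. Also

$$\{-\log|B(x,2\epsilon)|\}^{1/2}\le[-\log\nu\{B(x,\epsilon)\}]^{1/2}+q(x,\epsilon).$$

Integration over $x$ and $\epsilon\le\bar s$ gives $J(G)\le C(A_\alpha+\bar s)$. ∎

*Proof of Proposition 5.1* (i) Put $Q=Q_{1-\alpha}$ and write $Z/s=\xi\rho+V$, where $\xi=Z(0)/s(0)$ and $\rho(x)=G(0,x)/\{s(0)s(x)\}$. The process $V$ is independent of $\xi$, and $V(0)=0$. Since $\rho'(0)=0$, the variable $V'(0)$ has positive variance.

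By (F2), the support of $V$ in $C^1[0,1]$ contains all multiples of some $v$ with $v(0)=0$ and $v'(0)=-2$. Choose $x_1>0$ such that $v'\le-1$ and $\rho\ge0$ on $[0,x_1]$. On $[x_1,1]$, we have $|\rho|\le1-c$ for some $c\in(0,1)$.

For a small fixed $\epsilon>0$, there is therefore positive probability that $\|V\|_\infty\le cQ/2$ and $V(x)\le-\epsilon x/2$ on $[0,x_1]$. Suppose this occurs and $Q<\xi\le Q+t$, with $t$ small. Then $Z\notin K(Qs)$, but

$$Z\in K\big(Qs+ts1_{[0,2t/\epsilon]}\big).$$

An added area $O(t^2)$ thus gains probability at least a constant multiple of $t$. By (9), $Qs$ is not optimal.

(ii) The Cauchy–Schwarz inequality gives $Q\le\chi_{\kappa,1-\alpha}$, and (A.2) gives $A_\alpha\ge z_{1-\alpha/2}\int s$. This proves the upper bound and settles $\kappa=1$.

For $\kappa\ge2$, let $u$ be a smooth path on the unit sphere of $\mathbb R^\kappa$ that is $\epsilon$-dense during $[0,\delta]$ and constant afterwards. Put $G(x,y)=\langle u(x),u(y)\rangle$. Then $s=1$ and $Q\ge(1-\epsilon)\chi_{\kappa,1-\alpha}$.

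Take the half-width $z_{1-\alpha/2}+\epsilon$ on $(\delta,1]$, and a large constant depending only on $\kappa,\alpha,\epsilon$ on $[0,\delta]$. This is feasible. Let $\delta\to0$ and then $\epsilon\to0$. ∎

### A.3. Attainment and the efficiency bound

*Proof of Proposition 3.3* Let $\Pi$ denote the spline fit from grid values, and let $B_l$ be the $B$-splines. Lemma A.4 of Cao *et al.* (2012) and its proof give, when $Nh_m\to\infty$,

$$\|\Pi y\|_\infty\le C\max_l\Big|\frac1{Nh_m}\sum_jB_l(j/N)y_j\Big|\le C\max_j|y_j|,\qquad\sup_{m\in\mathcal M}\|\Pi m-m\|_\infty\le Ch_m^p .$$

Consequently $\Pi z\to z$ uniformly over compact subsets of $C[0,1]$.

For independent centred vectors $V_i\in\mathbb R^k$, $k\ge2$, Lemma 8 of Chernozhukov, Chetverikov, and Kato (2015) gives

$$E\Big\|\sum_iV_i\Big\|_\infty\le C\Big(\log k\,\max_l\sum_iEV_{il}^2\Big)^{1/2}+C\big(E\max_i\|V_i\|_\infty^2\big)^{1/2}\log k .$$

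Apply this to the $nN$ errors, with fixed weights $a_i$. The expected supremum norm of the fit to $\{n^{-1/2}\sum_ia_i\sigma(j/N)\varepsilon_{ij}\}_{j\le N}$ is at most

$$C\Big(\frac{\log n}{Nh_m}\cdot\frac1n\sum_ia_i^2\Big)^{1/2}+C\max_i|a_i|\frac{(nN)^{1/4}\log n}{n^{1/2}Nh_m}.$$

By (A3), the last fraction is $O(n^{-1/8}\log n)$. The bound tends to zero for $a_i=1$, and in probability for $a_i=g_i$.

The processes $n^{-1/2}\sum_i(\eta_i-m)$ and $n^{-1/2}\sum_ig_i(\eta_i-m)$ are tight. The first converges to $Z$ by (A4). The second converges to $Z$ conditionally on the data, in probability, because the central limit theorem implies its Gaussian multiplier version (van der Vaart and Wellner 1996, Theorem 2.9.6). Since $n^{-1}\sum_ig_i=o_P(1)$, the preceding bounds give, in supremum norm,

$$n^{1/2}(\hat m-m)=n^{-1/2}\sum_i(\eta_i-m)+o_P(1),\qquad\hat Z=n^{-1/2}\sum_ig_i(\eta_i-m)+o_P(1).$$

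Replacing the conditional law by $b_n$ draws changes the integral of each bounded function by $O_P(b_n^{-1/2})$. A countable convergence-determining class completes the proof. ∎

*Proof of Theorem 2.2* Consider any sequence of means in $\mathcal M$, and put $Z_n=n^{1/2}(\hat m-m)$. By (A.2), $\min w_\alpha>0$. The function $\log\Gamma(w_\alpha+t)$ is concave, finite near $t=0$, and tends to zero as $t\to\infty$. It is therefore continuous and strictly increasing near zero.

For $\epsilon>0$, the open set $\{|z|<w_\alpha+\epsilon\}$ thus has $\gamma$-measure greater than $1-\alpha$. By Proposition 3.3, an approximation to $w_\alpha+2\epsilon$ from $\mathcal W_n$ is feasible in (6) with probability tending to one. Hence $\int\hat w\le A_\alpha+o_P(1)$.

Proposition 3.2, applied along almost surely convergent subsequences, now gives

$$\|(w_\alpha-\hat w)_+\|_\infty=o_P(1),\qquad\int|\hat w-w_\alpha|=o_P(1).$$

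By the portmanteau theorem, for every $\epsilon>0$,

$$\liminf_nP(|Z_n|\le\hat w)\ge P(|Z|<w_\alpha-\epsilon),$$

$$\limsup_nP(|Z_n|\le\hat w)\le P\Big\{\int(|Z|-w_\alpha)_+\le\epsilon\Big\}.$$

Both right sides tend to $\Gamma(w_\alpha)=1-\alpha$ as $\epsilon\downarrow0$. ∎

*Proof of Theorem 2.3* By (A5), $H$ has an orthonormal basis $(e_l)$ in $C^{p-1,1}[0,1]$. Write $Z=\sum\xi_le_l$, with partial sums $Z^{(k)}$. Let $m_0$ be the centre of $\mathcal M$, and use the prior

$$m=m_0+n^{-1/2}\sum_{l\le k}\theta_le_l,\qquad\theta\sim N(0,v^2I_k).$$

For fixed $k$ and $v$, the prior probability of $\mathcal M$ tends to one.

Condition on the complete curves, the errors and any auxiliary randomisation. By the Cameron–Martin formula, the posterior of $\theta$ is normal with covariance $b^2I_k$, where $b=v/(1+v^2)^{1/2}$.

The values of $\theta$ for which $m\in\mathcal B_n$ form a closed convex set. Subtract the posterior mean and call the result $D$. The sets $D$ and $-D$ have the same $N(0,b^2I_k)$ probability. Every $\theta\in(D-D)/2$ satisfies $|\sum\theta_le_l|\le w$, where $w=n^{1/2}(U_n-L_n)/2$. By (F1), the posterior probability of coverage is at most

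$$P\{bZ^{(k)}\in K(w)\}\le\Psi(W_n/b+\epsilon)+P(\|Z-Z^{(k)}\|_\infty>\epsilon), \tag{A.6}$$

where $w$ is held fixed on the left and $\Psi(\infty)=1$.

Multiply by the indicator of $W_n\le a$ and average. Let $n\to\infty$, then let $k$ increase to $\dim H$, and finally let $v\to\infty$ and $\epsilon\to0$. This proves (7). The second assertion follows from (7) and Proposition 3.1.

For the last assertion, Ehrhard's inequality shows that $\Phi^{-1}\circ\Psi$ is concave. Hence $\Psi$ is concave where $\Psi\ge1/2$. Let $\lambda'>0$ be its right derivative at $A_\alpha$, and put $l(a)=1-\alpha+\lambda'(a-A_\alpha)$.

As $\alpha\to0$, we have $A_\alpha\to\infty$ and

$$\lambda'A_\alpha/2\le\Psi(A_\alpha)-\Psi(A_\alpha/2)\to0 .$$

For small $\alpha$, therefore, $l(0)\ge1/2$ and $l\ge\Psi$ on $(0,\infty)$. Average (A.6), bounding $\Psi$ by $l$ when $m\in\mathcal M$ and by one otherwise. Taking the same limits gives $1-\alpha\le l(\liminf_n\sup_mE_mW_n)$, as required. ∎

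*Proof of Corollary 2.5* Let $Z_1,Z_2$ be the independent Gaussian limits of the two samples. Proposition 3.3 holds for the difference, with limit $Z_1-r^{1/2}Z_2$. The proof of Theorem 2.2 uses nothing else about the data.

For the lower bound, put independent priors of the above form on $m_1$ and $m_2$. The centred posterior of $n_1^{1/2}(m_1-m_2)$ is the law of $b\{Z_1^{(k)}-(n_1/n_2)^{1/2}Z_2^{(k)}\}$. The process in braces approaches $Z_1-r^{1/2}Z_2$ as $n_1$ and $k$ increase, so the argument from (A.6) applies. ∎

### A.4. Bands at a prescribed mean

*Proof of Proposition 3.4* All constants are universal. Put $\Lambda=\log(1/\epsilon)$, and suppose that (a) fails. Thresholding a randomised test at $1/2$ at most doubles its errors, so the minimax sum of errors is at least $\epsilon/2$. By (F6), some finitely supported $\pi$ on $S$ has a likelihood ratio $\ell=\mathrm dP_\pi/\mathrm dP_0$ with

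$$\int\min(\ell,1)\,\mathrm dP_0\ge\epsilon/4 .$$

**Step 1: conditioned mixtures are close to the null in transport distance.** Let $\Omega=\{\ell\le8/\epsilon\}$. Markov's inequality gives $P_0(\Omega^c)\le\epsilon/8$, so $P_\pi(\Omega)\ge\epsilon/8$. The set $S_1$ of atoms with $P_f(\Omega)\ge\epsilon/16$ therefore has $\pi(S_1)\ge\epsilon/16$. Put $\pi_1=\pi(\cdot\mid S_1)$.

For non-empty $A\subset S_1$, write $\pi_1(A)=e^{-u}$ and define

$$P_A=\int P_f\,\pi(\mathrm df\mid A),\qquad Q_A=\int P_f(\cdot\mid\Omega)\,\pi(\mathrm df\mid A).$$

Then

$$\frac{\mathrm dQ_A}{\mathrm dP_0}\le\frac{16\,\ell\,1_\Omega}{\epsilon\,\pi(A)}\le C\epsilon^{-3}e^u .$$

By (F5), $\mathsf W_2^2(Q_A,P_0)\le C(u+\Lambda)$. Applying (F5) to each $P_f(\cdot\mid\Omega)$ and mixing the couplings gives $\mathsf W_2^2(Q_A,P_A)\le2\log(16/\epsilon)$. Hence

$$\mathsf W_2^2(P_A,P_0)\le C(u+\Lambda). \tag{A.7}$$

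**Step 2: a weaker signal controls both divergences.** We use the regularising effect of Gaussian noise, as in Bobkov, Gentil, and Ledoux (2001). Let $P_A'=\int P_{f/\sqrt2}\,\pi(\mathrm df\mid A)$ and $q_A=\mathrm dP_A'/\mathrm dP_0$.

The kernel $y\mapsto N(y/\sqrt2,I_k/2)$ sends $P_A$ to $P_A'$ and preserves $P_0$. The divergence between its values at $y$ and $y'$ is $|y-y'|^2/2$. Joint convexity of divergence, applied to an optimal coupling in (A.7), gives

$$\max\{\mathrm{KL}(P_A'\|P_0),\ \mathrm{KL}(P_0\|P_A')\}\le C(u+\Lambda). \tag{A.8}$$

Let $\xi\sim P_0$, $q=q_{S_1}$ and $\psi(f)=E\log q(f/\sqrt2+\xi)$. The first bound in (A.8), with $A=S_1$, and the inequality $x\log x\ge-1$ give

$$\int\psi_+\,\mathrm d\pi_1\le\int q(\log q)_+\,\mathrm dP_0\le C\Lambda .$$

So there is a set $S_2\subset S_1$ with $\pi_1(S_2)\ge1/2$ on which $\psi\le C\Lambda$.

**Step 3: inner products have exponential tails.** Fix $f\in S_2$ and $t>0$. Let $A=\{f'\in S_1:\langle f,f'\rangle\ge t\}$, and suppose it is non-empty. Then

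$$q(f/\sqrt2+\xi)=\int e^{\langle f,f'\rangle/2}\,e^{\langle f',\xi\rangle/\sqrt2-|f'|^2/4}\,\pi_1(\mathrm df')\ge e^{t/2-u}q_A(\xi).$$

Take logarithms and expectations. The second bound in (A.8) gives

$$C\Lambda\ge\psi(f)\ge t/2-u-\mathrm{KL}(P_0\|P_A')\ge t/2-C(u+\Lambda).$$

Hence $\pi_1\{f':\langle f,f'\rangle\ge t\}\le e^{C\Lambda-ct}$. For $\pi_2=\pi_1(\cdot\mid S_2)$ and a smaller $c$, integration yields

$$\iint e^{c\langle f,f'\rangle}\,\mathrm d\pi_2\,\mathrm d\pi_2\le e^{C\Lambda}.$$

Every moment $\iint\langle f,f'\rangle^j\,\mathrm d\pi_2\,\mathrm d\pi_2=|\int f^{\otimes j}\mathrm d\pi_2|^2$ is non-negative. The same bound therefore holds with $\cosh$ in place of the exponential. Thus

$$\iint e^{c|\langle f,f'\rangle|}\,\mathrm d\pi_2\,\mathrm d\pi_2\le2e^{C\Lambda}.$$

Jensen's inequality with exponent $1/(C'\Lambda)$, for $C'$ large, proves (b). ∎

*Proof of Theorem 2.6* A point mass at a small nonzero $f$ shows that $R(w)>0$.

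Suppose $\pi$ satisfies (8). Multiply its atoms by $b\in(0,1]$ and by an independent random sign. By (F2), the chi-square divergence of the resulting mixture of shifts from $\gamma$ is

$$\iint\{\cosh(b^2\langle f,f'\rangle_H)-1\}\,\mathrm d\pi\,\mathrm d\pi\le b^4 .$$

Its total variation distance from $\gamma$ is thus at most $b^2/2$. If $\|f\|_w\ge\varrho$ for every atom and $b=1$, the event $\{\|z\|_w<\varrho/2\}$ shows that this distance is at least $1-2P(\|Z\|_w\ge\varrho/2)$. Hence $R(w)<\infty$.

(i) Take $t<\varrho<R(w)$, a corresponding $\pi$, and $b\in(t/\varrho,1)$. Scale and symmetrise as above. By (A5), we may move the atoms slightly in $H$ so that they lie in $C^{p-1,1}[0,1]$ and still satisfy $\|f\|_w>t$. The total variation distance is then at most $b^2/2+\epsilon$, with $\epsilon$ arbitrarily small.

By sufficiency of the sample mean, the same bound holds for $n$ complete curves with means $m_0+n^{-1/2}f$, against mean $m_0$. These means eventually belong to $\mathcal M$. A band inside $\mathcal T_n(t)$ covers none of them. Honesty therefore gives

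$$\limsup_nP_{m_0}\{\mathcal B_n\subset\mathcal T_n(t)\}\le\alpha+b^2/2+\epsilon .$$

Let $\epsilon\to0$, $b\downarrow t/\varrho$ and $\varrho\uparrow R(w)$.

(ii) We select between two bands by a test, as in Hoffmann and Nickl (2011). Put $\epsilon=\alpha/4$. Let $T_k$ be the $L^2$ projection onto the span of $\phi_1,\dots,\phi_k$, and identify this span isometrically, as a subspace of $H$, with $\mathbb R^k$. By (F2), we can choose $k$ such that

$$P(\|Z-T_kZ\|_w\ge t/4)\le\epsilon .$$

Apply Proposition 3.4 to $S=\{f\in\mathbb R^k:\|f\|_w\ge t/2\}$. Alternative (b) would imply $R(w)\ge t/[2\{C\log(4/\alpha)\}^{1/2}]$. This is excluded when the constant in the theorem is large enough. So there is a set as in (a).

Intersect this set with a ball of $P_0$-probability at least $1-\epsilon$. Then approximate it, to within Lebesgue measure $\epsilon$, by a finite disjoint union of rectangles $\mathcal A$. The densities of the $P_f$ are bounded by one, so

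$$P_0(\mathcal A)\ge1-3\epsilon,\qquad\sup_{f\in S}P_f(\mathcal A)\le2\epsilon .$$

Put $X_n=n^{1/2}(\hat m-m_0)$. Accept if $T_kX_n\in\mathcal A$ and $\|X_n-T_kX_n\|_w<t/4$. On acceptance, report $\mathcal T_n(t)$. Otherwise report the band of Theorem 2.2 at level $1-\alpha/2$.

Write $X_n=f_n+Z_n$, with $f_n=n^{1/2}(m-m_0)$. By Proposition 3.3, $Z_n$ converges in law to $Z$ along any sequence of means. By Pólya's theorem, the probabilities that $T_kZ_n$ lies in translates of $\mathcal A$ converge uniformly over the translates. At $m_0$, the probability of acceptance is therefore at least $1-4\epsilon-o(1)=1-\alpha-o(1)$.

It remains to check honesty. If $\|f_n\|_w\le t$, the tube contains $m$, so coverage can fail only when the band of Theorem 2.2 fails.

If $\|f_n\|_w>t$, then either $T_kf_n\in S$ or $\|f_n-T_kf_n\|_w>t/2$. In the first case, acceptance has probability at most $2\epsilon+o(1)$. In the second, it requires $\|Z_n-T_kZ_n\|_w>t/4$, which has probability at most $\epsilon+o(1)$. Non-coverage thus has probability at most $2\epsilon+\alpha/2+o(1)=\alpha+o(1)$, uniformly over $\mathcal M$. ∎
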